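\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\let\hat\widehat
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vs}{V_{\rm s}}
\newcommand{\vp}{V_{\rm p}}
\newcommand{\vh}{V_{\rm h}}

\title{Pessimistic policy learning without overlap:\\
A short proof of the generalized empirical Bernstein inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
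\maketitle

\begin{abstract}
This paper concerns the guarantee of Jin, Ren, Yang and Wang for offline policy learning when propensities have no lower bound. Their main theorem bounds the error of the augmented inverse-propensity-weighting (AIPW) estimator by an observable quantity, simultaneously over a policy class, for both i.i.d.\ and adaptively collected data. The original proof resamples the actions and rewards and, for adaptive data, passes recursively to a Rademacher process on a tree.

We give one short proof for both settings. It applies a self-normalized inequality, proved here in a few lines, directly to the observed data. The scale of the weights is controlled by their first moment, which is at most one under any design. The only external result is Natarajan's counting lemma. The proof attains the stated constants and shows that the higher-order term in the regularizer is unnecessary. The extra logarithmic factor for adaptive data is also unnecessary for every class with more than one policy.
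\end{abstract}

\section{Introduction}

A decision maker who holds a log of past contexts, actions and rewards would like to extract from it a treatment rule that does well on future individuals \citep{kitagawa,swaminathan,zhan}. Such a log $\{(X_t,A_t,Y_t)\}_{t=1}^T$ usually arises in one of two ways.
\begin{enumerate}[(a)]
\item \textbf{Batched data}: one randomized rule assigns all the actions, and the observations are i.i.d.
\item \textbf{Adaptively collected data}: the rule is revised as outcomes arrive, as in a bandit algorithm.
\end{enumerate}
The standard estimators of a policy's value divide by the propensity, that is, the probability with which the logged action was chosen. Most analyses therefore bound all propensities from below. \citet{jin} showed that this requirement can be dropped. Our purpose is to give a simple proof of their result.

\subsection{Pessimistic policy learning}

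The algorithm of \citet{jin} maximizes $\hat Q(\pi)-R(\pi)$ over a class $\Pi$. Here $\hat Q(\pi)$ estimates the value $Q(\pi)$, and the regularizer $R(\pi)$ is computed from the propensities. Their main theorem (Theorem 4.1 for batched data and Theorem 5.1 for adaptive data) says that, with high probability,
\begin{equation}\label{eq:event}
|\hat Q(\pi)-Q(\pi)|\le R(\pi)\quad\text{for all }\pi\in\Pi .
\end{equation}
The learned policy is then within $2R(\pi^*)$ of the optimal policy $\pi^*$, however poorly the other policies were explored.

The original proof of \eqref{eq:event} treats the two settings separately and has nine intermediate lemmas. Seven of them deal with the unbounded weights. We replace those seven by Lemma~\ref{lem:sn}. Table~\ref{tab} compares the arguments.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
\toprule
& Original, batched & Original, adaptive & \textbf{This paper, both}\\
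\midrule
Resampled actions and rewards & yes & yes & no\\
Comparison of resampled variances & yes & yes & no\\
Tree Rademacher process & no & yes & no\\
Self-normalized martingale inequality & not used & quoted & proved\\
Higher-order term in $R$ & yes & yes & no\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. All three also use Natarajan's lemma and classical symmetrization of the i.i.d.\ contexts.}
\label{tab}
\end{table}

\subsection{Preview of contributions}

\begin{enumerate}[(i)]
\item We prove one uniform deviation bound, Theorem~\ref{thm:main}, for both kinds of data. Its complete proof is in Appendices~\ref{app:sn} and~\ref{app:main}.
\item For batched data, Section~\ref{sec:fix} recovers the original theorem, with the constant $10\sqrt2$ reduced to $6$.
\item For adaptive data, Section~\ref{sec:adapt} recovers the original guarantee with its stated constant. It also removes the data-dependent logarithm from the regularizer, except when $\Pi$ is a single policy. We show that this exception is necessary.
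\end{enumerate}
The minimax lower bounds and optimization algorithms of \citet{jin} are separate results, which we do not revisit.

\section{Background}

\subsection{Data collecting process}

Contexts lie in a space $\cX$, and actions in a set $\cA$ of size $K$. Write $\cH_t=\{(X_s,A_s,Y_s)\}_{s<t}$. We work in the model of \citet{jin}, of which we use the following properties.

\begin{assumption}\label{ass}
There are a law $\PP_X$ and a function $\mu\colon\cX\times\cA\to[0,1]$ such that, for every $t\le T$:
\begin{enumerate}[(a)]
\item $X_t$ has law $\PP_X$ and is independent of $\cH_t$;
\item $\PP(A_t=a\mid \cH_t,X_t)=e_t(X_t,a\mid\cH_t)$ for a known function $e_t$;
\item $Y_t\in[0,1]$ and $\EE[Y_t\mid\cH_t,X_t,A_t]=\mu(X_t,A_t)$.
\end{enumerate}
\end{assumption}

The data are \emph{batched} if $e_t(x,a\mid\cH_t)=e(x,a)$ for a fixed function $e$. The term \emph{adaptive} refers to the general case. Propensities may be arbitrarily small or zero.

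\subsection{Policy learning and the performance metric}

A policy is a map $\pi\colon\cX\to\cA$, with value $Q(\pi)=\EE[\mu(X_1,\pi(X_1))]$. Given a class $\Pi$, let $\pi^*$ maximize $Q$ over $\Pi$. The suboptimality of $\pi$ is $\cL(\pi)=Q(\pi^*)-Q(\pi)$. As usual, we take suprema over $\Pi$ to be measurable and the maximizers we name to exist.

\subsection{Policy class complexity}

The class $\Pi$ \emph{shatters} points $x_1,\dots,x_m$ if there are two-element sets $P_1,\dots,P_m\subseteq\cA$ such that every vector in $P_1\times\dots\times P_m$ equals $(\pi(x_1),\dots,\pi(x_m))$ for some $\pi\in\Pi$. The \emph{Natarajan dimension} $d$ is the largest number of points shattered, and we assume it is finite. If $\Pi$ contains two distinct policies, then $d\ge1$ and $K\ge2$.

\begin{lemma}[{\citealp{natarajan}; see \citealp[Lemma 29.4]{ssbd}}]\label{lem:nat}
For any $n\ge 1$ and $x_1,\dots,x_n\in\cX$, the set $\{(\pi(x_1),\dots,\pi(x_n)):\pi\in\Pi\}$ has at most $(nK^2)^d$ elements.
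\end{lemma}

\subsection{Related work}\label{sec:related}

\noindent\textit{Policy learning without overlap.}
The closest work is \citet{jin}, and we know of no other proof of their theorem. We keep their outer argument: the pessimism step, the split of the error into two terms, and the union bound over action vectors given the contexts. For the bounded term, both proofs use symmetrization, which goes back to \citet{vc}. The change is in the weighted term, where they rely on the sequential symmetrization of \citet{rst}.

\medskip\noindent\textit{Other pessimistic methods.}
\citet{gabbianelli} and \citet{sakhi} obtain concise analyses by modifying the estimator, for finite classes or in PAC-Bayesian form. \citet{girard} treat adaptive data with clipped weights. \citet{wan} consider risk functionals over Natarajan classes with i.i.d.\ data. Their confidence widths involve the squared inverse propensities of all rounds, or the smallest propensity. These results concern different estimators or regularizers from those in \eqref{eq:event}.

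\medskip\noindent\textit{Self-normalized inequalities.}
The techniques behind Lemma~\ref{lem:sn} are known. Its supermartingale is an uncentered form of that of \citet{bercu}. Gaussian mixing followed by the Cauchy--Schwarz inequality is due to \citet{dkl}. The use of a moment of the numerator is due to \citet{pang}, whose first-moment inequality corresponds to $b=\EE|S|$ in our notation. We leave $b$ free, which is essential for the application to adaptive data. \citet{kuzborskij} and \citet{haddouche} apply related tools to unbounded losses. \citet{chen} show, for scalar dyadic martingales, that the logarithm of an unknown scale can be replaced by $\log T$. In our setting the same effect comes from a first-moment bound.

\section{Pessimistic policy learning}

\subsection{Construction of the estimator and the regularizer}

We recall the construction of \citet{jin}. Let $\hat\mu_t\colon\cX\times\cA\to[0,1]$ be any regression estimate determined by $\cH_t$. It may also depend on an independent sample, on which we condition throughout. Put
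\[
p_t(\pi)=e_t(X_t,\pi(X_t)\mid\cH_t),\qquad W_t(\pi)=\frac{\ind\{A_t=\pi(X_t)\}}{p_t(\pi)},
\]
with $W_t(\pi)=0$ if $p_t(\pi)=0$. The AIPW estimator is
\[
\hat Q(\pi)=\frac1T\sum_{t=1}^T\hat\Gamma_t(\pi),\qquad
\hat\Gamma_t(\pi)=\hat\mu_t(X_t,\pi(X_t))+W_t(\pi)\big(Y_t-\hat\mu_t(X_t,\pi(X_t))\big).
\]
The regularizer is built from the sample, population and higher-order deviations
\[
\vs(\pi)=\frac1T\Big(\sum_{t=1}^T W_t(\pi)^2\Big)^{1/2},\quad
\vp(\pi)=\frac1T\Big(\sum_{t=1}^T \frac1{p_t(\pi)}\Big)^{1/2},\quad
\vh(\pi)=\frac1T\Big(\sum_{t=1}^T \frac1{p_t(\pi)^{3}}\Big)^{1/4}.
\]
The original theorem uses $V=\max\{\vs,\vp,\vh\}$. We need only $\bar V=\max\{\vs,\vp\}$. Since $p_t\le 1$,
\begin{equation}\label{eq:floor}
V(\pi)\ge\bar V(\pi)\ge\vp(\pi)\ge T^{-1/2}.
\end{equation}
If some $p_t(\pi)$ is zero, the convention is that $\hat Q(\pi)=-\infty$ and $\bar V(\pi)=V(\pi)=R(\pi)=\infty$. The deviation bounds for that policy then hold trivially.

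The learned policy $\hat\pi$ maximizes $\hat Q(\pi)-R(\pi)$ over $\Pi$. The following observation is Proposition 3.1 of \citet{jin}.

\begin{prop}\label{prop:pess}
On the event \eqref{eq:event}, $\cL(\hat\pi)\le\min\{2R(\pi^*),1\}$.
\end{prop}

\begin{proof}
Values lie in $[0,1]$, so $\cL(\hat\pi)\le 1$. If $R(\pi^*)<\infty$, then
\[
Q(\hat\pi)\ge\hat Q(\hat\pi)-R(\hat\pi)\ge\hat Q(\pi^*)-R(\pi^*)\ge Q(\pi^*)-2R(\pi^*).\qedhere
\]
\end{proof}

\subsection{What makes the concentration bound difficult?}

There are two obstacles to \eqref{eq:event}. First, the summands are neither bounded nor symmetric. Neither property is needed if one normalizes by the observed squares \emph{plus} their conditional expectations, and these are what $\vs$ and $\vp$ control.

Second, under an adaptive design the normalizer is random and has no upper bound, which ordinarily costs its logarithm. But the deviation bound can fail only when the normalizer is smaller than the error itself. On that event, a first moment of the error controls the normalizer. The next lemma, proved in Appendix~\ref{app:sn}, expresses both points.

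\begin{lemma}\label{lem:sn}
Let $Z_1,\dots,Z_T$ be integrable and adapted to a filtration $(\cF_t)_{t=0}^T$. Write $\EE_{t-1}=\EE[\,\cdot\mid\cF_{t-1}]$, and suppose that $\EE_{t-1}Z_t^2<\infty$ almost surely. For a constant $b>0$, define
\[
S=\sum_{t=1}^T\big(Z_t-\EE_{t-1}Z_t\big),\qquad
B=\Big(b^2+\sum_{t=1}^T\big(Z_t^2+\EE_{t-1}Z_t^2\big)\Big)^{1/2}.
\]
Then for every $x\ge1$,
\[
\PP\big(|S|>xB\big)\le\sqrt{\EE|S|/b}\;e^{-x^2/4}.
\]
\end{lemma}

Because $\EE W_t\le1$, our application has $\EE|S|\le2T$ under every design. With $b=\sqrt T$, the prefactor is of order $T^{1/4}$, and the union bound over policies absorbs it. This leads to the following theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $\delta\in(0,1)$. Set $\kappa=1$ for batched data and $\kappa=2T^{1/4}$ for adaptive data, and let
\[
N=(2TK^2)^d,\qquad L=\log(4\kappa N/\delta).
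\]
With probability at least $1-\delta$,
\[
|\hat Q(\pi)-Q(\pi)|\le\sqrt{24L}\;\bar V(\pi)\quad\text{for all }\pi\in\Pi .
\]
\end{theorem}

\section{Learning from a fixed behavior policy}\label{sec:fix}

To state the results in their original form, fix $\delta\in(0,1)$ and write
\[
\Lambda=d\log(TK^2)+\log(16/\delta).
\]
The next two theorems carry the same numbers as in \citet{jin}. Both follow from Theorem~\ref{thm:main} by comparing constants; see Appendix~\ref{app:const}.

\begin{theorem}\label{thm:fix}
For batched data, let $R(\pi)=\beta V(\pi)$ with $\beta\ge6\sqrt\Lambda$. With probability at least $1-\delta$, the event \eqref{eq:event} holds and
\[
\cL(\hat\pi)\le\min\{2\beta V(\pi^*),1\}.
\]
\end{theorem}

The original statement is the case $\beta\ge10\sqrt{2\Lambda}$.

\section{Learning from adaptive behavior policies}\label{sec:adapt}

\begin{theorem}\label{thm:adapt}
For adaptive data, let $\beta\ge6\sqrt\Lambda$, and suppose that either
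\begin{enumerate}[(a)]
\item $R(\pi)=\beta V(\pi)\sqrt{2\log(30\,T\,V(\pi))}$, or
\item $R(\pi)=\beta V(\pi)$ and $\Pi$ contains more than one policy.
\end{enumerate}
With probability at least $1-\delta$, the event \eqref{eq:event} holds and
\[
\cL(\hat\pi)\le\min\{2R(\pi^*),1\}.
\]
\end{theorem}

Part (a) gives the regularizer and the suboptimality bound of \citet{jin}. Part (b) says that the regularizer for batched data is already valid under every adaptive design.

\begin{remark}\label{rem:single}
The deviation inequality displayed in the original Theorem 5.1 has $\beta V(\pi)$ on its right-hand side, while the proof given there derives it with the logarithmic factor in (a). Theorem~\ref{thm:adapt} covers both readings. The only exception is the logarithm-free inequality for a class consisting of one policy. In that case $\cL(\hat\pi)=0$ trivially, and Appendix~\ref{app:single} shows that the inequality can be false.
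\end{remark}

\begin{remark}
Theorems~\ref{thm:fix} and~\ref{thm:adapt} hold, with the same proofs, when $V$ is replaced by $\bar V$. In the original argument, $\vh$ controls the sample deviation of the resampled actions. Our proof does not resample actions, so this term never appears.
\end{remark}

\section*{Discussion}

The proof uses two facts about an inverse propensity weight: its conditional mean is at most $1$, and its conditional second moment is at most $1/p_t$. The second determines the width of the confidence bound. The first makes it inexpensive not to know that width in advance.

\paragraph{Other policy classes.}
The dimension $d$ enters only through Lemma~\ref{lem:nat}. Theorem~\ref{thm:main} therefore holds with any $N$ that bounds the number of action vectors on $2T$ contexts, for example $N=|\Pi|$.

\paragraph{Sequential decision making.}
Conditioning on all contexts is harmless because actions do not influence later contexts. This fails in a Markov decision process. Lemma~\ref{lem:sn} is still available there, but uniformity over an infinite class would require another argument.

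\appendix

\section{Proof of main results}

\subsection{Proof of Lemma~\ref{lem:sn}}\label{app:sn}

For every real $u$,
\[
e^{u-u^2/2}\le\frac1{1-u+u^2/2}\le1+u+u^2/2 .
\]
The first inequality is $e^s\le1/(1-s)$ for $s<1$. The second holds because the two quadratics are positive and have product $1+u^4/4$. Taking $u=\lambda Z_t$ with $\lambda\in\mathbb R$ gives
\[
\EE_{t-1}\,e^{\lambda Z_t-\lambda^2Z_t^2/2}
\le 1+\lambda\EE_{t-1}Z_t+\tfrac{\lambda^2}2\EE_{t-1}Z_t^2
\le\exp\Big(\lambda\EE_{t-1}Z_t+\tfrac{\lambda^2}2\EE_{t-1}Z_t^2\Big).
\]
Divide by the right-hand side, which is $\cF_{t-1}$-measurable, and apply the tower property for $t=T,\dots,1$. This yields
\[
\EE\, e^{\lambda S-\lambda^2B^2/2}\le e^{-\lambda^2b^2/2}.
\]
Integrate both sides over $\lambda\in\mathbb R$. By Tonelli's theorem and the Gaussian integral,
\[
\EE\big[B^{-1}e^{S^2/(2B^2)}\big]\le b^{-1}.
\]
On the event $\cE=\{|S|>xB\}$ we have $S^2/B^2>x^2$, and also $B\le|S|$ because $x\ge1$. By the Cauchy--Schwarz inequality,
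\[
\PP(\cE)^2\le\EE[B\,\ind_\cE]\cdot\EE[B^{-1}\ind_\cE]\le\EE|S|\cdot b^{-1}e^{-x^2/2}.
\]
Taking square roots proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $m_\pi(x)=\mu(x,\pi(x))$. For a policy with $\bar V(\pi)<\infty$,
\[
T\big(\hat Q(\pi)-Q(\pi)\big)
=\underbrace{\sum_{t=1}^T\big(\hat\Gamma_t(\pi)-m_\pi(X_t)\big)}_{\text{term (i)}}
+\underbrace{\sum_{t=1}^T\big(m_\pi(X_t)-Q(\pi)\big)}_{\text{term (ii)}}.
\]

\noindent\textit{Step I: Controlling term (i).}
Throughout this step we condition on $X_{1:T}=(X_1,\dots,X_T)$. By Assumption~\ref{ass}(a), the later contexts $(X_{t+1},\dots,X_T)$ are independent of $\cH_{t+1}$, so parts (b) and (c) of the assumption remain valid under this conditioning. Term (i) and $\bar V(\pi)$ depend on $\pi$ only through $(\pi(X_1),\dots,\pi(X_T))$. By Lemma~\ref{lem:nat} there are at most $N$ such vectors. Fix one, and drop $\pi$ from the notation.

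We apply Lemma~\ref{lem:sn} with
\[
\cF_t=\sigma(X_{1:T},\cH_{t+1}),\qquad Z_t=W_t\big(Y_t-\hat\mu_t(X_t,\pi(X_t))\big).
\]
Both $p_t$ and $\hat\mu_t$ are $\cF_{t-1}$-measurable. Where $p_t=0$ we have $Z_t=0$, and where $p_t>0$ we have
\[
\EE_{t-1}Z_t=m_\pi(X_t)-\hat\mu_t(X_t,\pi(X_t)),\qquad
|Z_t|\le W_t,\qquad \EE_{t-1}W_t=1,\qquad \EE_{t-1}W_t^2=1/p_t .
\]
Thus the hypotheses of the lemma hold. Moreover, $S$ equals term (i) whenever $\bar V<\infty$, and
\[
B^2\le b^2+T^2\vs^2+T^2\vp^2 .
\]
The two settings differ only in the choice of $b$.
\begin{itemize}
\item For adaptive data, take $b=\sqrt T$. Then $\EE|S|\le2\sum_t\EE W_t\le2T$.
\item For batched data, $\vp$ is a constant given $X_{1:T}$. If it is infinite, there is nothing to prove for this vector. Otherwise take $b=T\vp$. Martingale differences are orthogonal, so $(\EE|S|)^2\le\EE S^2\le\sum_t1/p_t=b^2$.
\end{itemize}
In both cases $\sqrt{\EE|S|/b}\le\kappa$. Also $b\le T\vp$ by \eqref{eq:floor}, so $B\le\sqrt3\,T\bar V$. Lemma~\ref{lem:sn} with $x=2\sqrt L\ge1$ gives
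\[
\PP\big(|S|>2\sqrt{3L}\,T\bar V \bigm| X_{1:T}\big)\le\kappa e^{-L}=\frac{\delta}{4N}.
\]
Sum over the action vectors and average over $X_{1:T}$. With probability at least $1-\delta/4$, term (i) is at most $2\sqrt{3L}\,T\bar V(\pi)$ in absolute value for every $\pi$ with $\bar V(\pi)<\infty$.

\medskip\noindent\textit{Step II: Controlling term (ii).}
Let $G$ be the supremum over $\Pi$ of the absolute value of term (ii). Take an independent copy $X'_{1:T}$ of the contexts and independent uniform signs $\varepsilon_1,\dots,\varepsilon_T$. Put $D_t(\pi)=m_\pi(X_t)-m_\pi(X_t')\in[-1,1]$. For $\lambda>0$,
\[
\EE e^{\lambda G}
\le\EE\sup_{\pi\in\Pi}e^{\lambda|\sum_tD_t(\pi)|}
=\EE\sup_{\pi\in\Pi}e^{\lambda|\sum_t\varepsilon_tD_t(\pi)|}
\le2N(\cosh\lambda)^T\le2Ne^{\lambda^2T/2}.
\]
The first step is Jensen's inequality, and the second holds because each pair $(X_t,X_t')$ may be swapped. For the third, condition on the $2T$ contexts. By Lemma~\ref{lem:nat} there are at most $N$ vectors $(D_t(\pi))_{t\le T}$, so we bound the supremum by a sum and use $e^{|u|}\le e^u+e^{-u}$.

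Markov's inequality with $\lambda=\sqrt{2L/T}$ now gives
\[
\PP\big(G>\sqrt{2LT}\big)\le2Ne^{-L}\le\delta/2 .
\]
By \eqref{eq:floor}, $\sqrt{2LT}\le\sqrt{2L}\,T\bar V(\pi)$ for every $\pi$. Adding the bounds on the two terms proves the theorem, since $(2\sqrt3+\sqrt2)^2=14+4\sqrt6<24$. \qed

\subsection{Proof of Theorems~\ref{thm:fix} and~\ref{thm:adapt}}\label{app:const}

By Theorem~\ref{thm:main} and Proposition~\ref{prop:pess}, it suffices to check that $R(\pi)\ge\sqrt{24L}\,\bar V(\pi)$. Note from \eqref{eq:floor} that
\begin{equation}\label{eq:log}
2\log(30\,T\,V(\pi))\ge\log(900T)\ge1+\log T .
\end{equation}

If $d\ge1$, then $K\ge2$, so $2T^{1/4}\le(TK^2)^{1/2}$. In both settings,
\[
L\le d\log\big(2T^{1/4}\cdot TK^2\big)+\log(8/\delta)\le\tfrac32\Lambda .
\]
If $d=0$ and the data are batched, then $L=\log(4/\delta)\le\Lambda$. In these cases $\sqrt{24L}\le6\sqrt\Lambda\le\beta$. This proves Theorem~\ref{thm:fix} and Theorem~\ref{thm:adapt}(b). By \eqref{eq:log}, it also proves Theorem~\ref{thm:adapt}(a) for $d\ge1$.

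If $d=0$ and the data are adaptive, then $L\le\Lambda+\log T\le\Lambda(1+\log T)$, because $\Lambda\ge1$. So \eqref{eq:log} gives Theorem~\ref{thm:adapt}(a) in this case too. \qed

\section{Deferred details for Remark~\ref{rem:single}}\label{app:single}

This example is not used in the proofs above. When $\Pi$ is a single policy, $\Lambda$ does not depend on $T$. We show that for every fixed $\beta>0$ there are adaptive designs under which $\hat Q-Q>\beta V$ with probability tending to one.

Take two actions, $Y_t\equiv1$ and $\hat\mu_t\equiv0$. Let the only policy always choose action $a_1$, so that $Q=1$. Divide $T=k^2$ rounds into $k$ blocks of length $k$. The experimenter plays $a_1$ with probability $1/k$ in each round. Let $n_j$ count the plays of $a_1$ in the first $j$ blocks. After the first block $j$ with
\[
n_j-j>\beta\sqrt{n_j+1},
\]
the experimenter switches permanently to playing $a_1$ with probability one.

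If the switch occurs after block $j$, then $T(\hat Q-Q)=k(n_j-j)$, while
\[
(T\vs)^2\le k^2(n_j+1),\qquad (T\vp)^2\le k^2(j+1),\qquad (T\vh)^4\le k^4(j+1).
\]
Since $n_j>j$, we get $TV\le k\sqrt{n_j+1}$, and hence $\hat Q-Q>\beta V$.

It remains to see that the switch is likely. Consider the counts of an experimenter who never switches. For fixed $m$, the vector $(n_1,\dots,n_m)$ converges in law, as $k\to\infty$, to a unit-rate Poisson process $(\nu_j)$ at times $1,\dots,m$. By the law of the iterated logarithm,
\[
\limsup_{j\to\infty}\frac{\nu_j-j}{\sqrt{\nu_j+1}}=\infty\quad\text{almost surely}.
\]
Letting $k\to\infty$ and then $m\to\infty$ shows that the probability of a switch tends to one. \qed

\end{document}
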